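\documentclass[onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{braket}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title{Haar random quantum resources are interchangeable for every target and every cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Herbert's independence theorem says that a generic untrained quantum circuit, used as a resource by a classical model, has the same average cost as any other circuit with exactly the same computational effects. Two independent Haar random circuits almost never have the same effects. This paper proves an independence theorem that needs neither this hypothesis nor the averaging. For any cost function, with high probability, every distribution on $n_y$ bits that can be prepared from one Haar random $n_q$-qubit state can be prepared from another at no greater cost, up to a total variation error of $(1+o(1))\sqrt{\ln\rho/(2\rho)}$, where $\rho=2^{n_q}/(2^{n_y}-1)\to\infty$. This error is optimal, including its leading constant, so independence holds target by target if and only if $n_q-n_y\to\infty$. The theorem extends to models with inputs, and to models that call the circuit many times adaptively. A supporting theorem treats random circuits of polynomial depth.
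\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Several approaches to quantum machine learning fix a quantum circuit once and train only the classical computation that reads its measurement outcomes. Examples are quantum reservoirs \cite{FN}, quantum kitchen sinks \cite{Wilson} and quantum latent distributions \cite{Bacarreza}. In each case one would like to know whether the choice of circuit matters.

Herbert \cite[Theorem~22]{Herbert} gave an answer that holds for an arbitrary measure of classical cost. If the resource state meets a genericity condition, which Haar random states meet almost surely, then any other resource \textit{with exactly the same set of computational effects} has the same cost \textit{on average over those effects}. Both qualifications are substantial. We show in Section~\ref{sec:exact} that, given enough workspace, the first admits only states whose outcome probabilities are a rearrangement of the original ones. It therefore excludes almost every pair of independently drawn circuits. The second leaves open whether each circuit has its own problems on which it does much better than another.

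This paper removes both qualifications for Haar random circuits, and the cost remains arbitrary. Suppose that a model has $n_x$ input bits and $n_y$ output bits, and makes $T$ calls to a resource on $m$ qubits. Throughout, we write
\begin{equation}
\label{eq:params}
d=2^m,\qquad D=2^{n_x}(2^{n_y}-1),\qquad \rho=\frac{d}{TD},\qquad \delta=\sqrt{\frac{\ln\rho}{2\rho}} .
\end{equation}
The main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, concerns two independent Haar random circuits as $\rho\to\infty$. With high probability, whatever one circuit achieves at a given cost, the other achieves at no greater cost to within $O(\delta)$. This includes targets chosen after both circuits have been inspected. For the models of Ref.~\cite{Herbert} the error is at most $(1+o(1))\delta$. Section~\ref{sec:optimal} shows that in the setting of Herbert's theorem the constant $1$ cannot be lowered.

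\subsection{Random states as resources}

The closest precedents come from measurement-based computation. Gross, Flammia and Eisert \cite{GFE}, and Bremner, Mora and Winter \cite{BMW}, showed that a Haar random state helps a small classical control circuit no more than random bits do. The latter paper also treats sampling, with a bound that is effective for outputs shorter than half the number of qubits \cite[Eq.~(3)]{BMW}. Related results are known for designs and local random circuits \cite{Low,BHH}, and concentration of individual observables is a known obstacle for random reservoirs \cite{Xiong}.

The argument of Ref.~\cite{BMW} shows that each model behaves as it would with random bits, and takes a union bound over the models. For an arbitrary cost this conclusion is false. Suppose, for example, that the cheap models are the balanced Boolean functions of the measurement outcome. With random bits all of them accept with probability $1/2$. With a Haar random state, the one that selects the heavier half of the outcomes accepts with probability about $(1+\ln 2)/2$. We therefore compare the \textit{sets} of effects of two resources, and allow each resource its own model. The bound obtained does not depend on the number of models.

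The starting point is that an optimum over many Lipschitz functions is Lipschitz, and so concentrates. Kretschmer \cite{Kretschmer} used this for verifiers with Haar random oracles. To reach the optimal constant we prove a concentration inequality sharper than L\'evy's lemma, by the method of modified logarithmic Sobolev inequalities due to Bobkov and Ledoux \cite{BL}. For linear functions of the outcome probabilities, the optimal variance proxy was found by Marchal and Arbel \cite{MA}.

\subsection{Relation to no free lunch theorems}

A no free lunch theorem \cite{WM} weights all problems equally, and so says little about any particular problem. The same is true of Herbert's theorem, and Ref.~\cite{Herbert} accordingly allows that a circuit might be well matched to the problems of interest. The theorem here holds for each target, and hence under every prior. When the output is too long for it to cover all targets at once, Corollary~\ref{cor:matching} quantifies the matching required: an advantage of $\epsilon$ needs mutual information of order $\epsilon^2d/T$ between the circuit and the target.

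\section{A general structure for models that call an untrained quantum circuit}
\label{sec:structure}

We first recall the two structures of Ref.~\cite{Herbert}.

\begin{defn}
\label{def:perm}
A \textbf{permutation model} has an input $x\in\{0,1\}^{n_x}$, $n_0$ workspace bits set to zero, $n_+$ uniformly random bits and $n_q$ qubits. With a \textbf{state as the resource}, it measures $U\ket{0^{n_q}}$. With a \textbf{circuit as the resource}, it measures $U\ket{0^{n_q}}\ket{x}$. It then applies a permutation of $\{0,1\}^n$, where $n=n_0+n_++n_q+n_x$, and outputs the first $n_y\ge1$ bits.
\end{defn}

All measurements are in the computational basis. When $n_0\ge n_y$, any function of the non-workspace bits can be made the output, by adding its value into the workspace. In practice a resource is run more than once, so we use a wider definition.

\begin{defn}
\label{def:model}
Let $U$ be a unitary on $m$ qubits. A \textbf{call} on $w\in\{0,1\}^m$ returns a fresh sample from $p^U_w(z)=|\bra{z}U\ket{w}|^2$. A \textbf{model} is a randomised classical procedure that receives $x\in\{0,1\}^{n_x}$, makes $T\ge1$ adaptively chosen calls, and outputs $y\in\{0,1\}^{n_y}$. A \textbf{class} $\mathcal A$ is a finite family of models with the same $m,T,n_x,n_y$. Its \textbf{call set} $W$ consists of all strings on which its members can make a call. The class is \textbf{narrow} if $|W|\le D$.
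\end{defn}

\begin{remark}
Both kinds of permutation model form narrow classes with $T=1$. For a state, $m=n_q$ and $|W|=1$. For a circuit, $m=n_q+n_x$ and $|W|=2^{n_x}$.
\end{remark}

A \textit{target} $\mu$ assigns a distribution $\mu_x$ on $\{0,1\}^{n_y}$ to each input $x$. The targets form a convex body $\mathcal K$ of dimension $D$, on which we use the distance
\begin{equation}
\|\mu-\nu\|=\max_x\TV(\mu_x,\nu_x),
\end{equation}
where $\TV$ is total variation distance. This distance comes from a norm in which $\mathcal K$ has diameter $1$. By the usual volume argument, an $\eta$-separated subset of $\mathcal K$ has at most $(3/\eta)^D$ points for $\eta\le1$, and that many balls of radius $\eta$ suffice to cover $\mathcal K$.

The \textit{effect} $A^U\in\mathcal K$ of a model $A$ is its output distribution as a function of the input. More generally, $A^{\bp}$ denotes its effect when calls are answered from an arbitrary family of distributions $\bp=(p_w)_{w\in W}$.

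\section{The cost of each computational effect is independent of a Haar random resource}
\label{sec:main}

\subsection{The cost of preparing a target}

A \textit{cost} is any function $c:\mathcal A\to\mathbb R$, fixed before the resource is drawn. A \textit{budget} is a value taken by $c$.

\begin{defn}
\label{def:cost}
The range at budget $s$, the least error at budget $s$, and the cost at accuracy $\epsilon$ are
\begin{align}
R_U(s)&=\{A^U: c(A)\le s\},\\
e_U(\mu,s)&=\min\{\|A^U-\mu\|: c(A)\le s\},\\
\tilde c_U(\mu,\epsilon)&=\min\{c(A):\|A^U-\mu\|\le\epsilon\},
\end{align}
with $\min\emptyset=\infty$. The \textbf{gap} $\Delta_c(U,V)$ is the maximum over all budgets $s$ of the Hausdorff distance between $R_U(s)$ and $R_V(s)$.
\end{defn}

We use the same notation with $\bp$ in place of $U$. The minimising model may depend on both the resource and the target, so training is unrestricted. Equivalently, $\Delta_c(U,V)$ is the least $\Delta$ for which
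\begin{equation}
\label{eq:meaning}
\tilde c_V(\mu,\epsilon+\Delta)\le\tilde c_U(\mu,\epsilon)
\quad\text{and}\quad
\tilde c_U(\mu,\epsilon+\Delta)\le\tilde c_V(\mu,\epsilon)
\qquad\text{for all }\mu\in\mathcal K,\ \epsilon\ge0 .
\end{equation}

\begin{remark}
The overall cost $C(U)$ of Ref.~\cite{Herbert} is the average of $\tilde c_U(\mu,0)$ over the distinct effects $\mu$ of $U$. Averaging (\ref{eq:meaning}) shows that $V$ prepares these effects to accuracy $\Delta_c(U,V)$ at average cost at most $C(U)$. Any other weighting may be used in the same way.
\end{remark}

\subsection{Preliminaries}

For two families $\bp,\bq$, put
\begin{equation}
\omega_T(\bp,\bq)=\min\Big\{T\max_w\TV(p_w,q_w),\ \sqrt T\max_w\|\sqrt{p_w}-\sqrt{q_w}\|_2\Big\}.
\end{equation}
Call a real function $G$ \textit{$T$-regular} if $|G(\bp)-G(\bq)|\le\omega_T(\bp,\bq)$ for all $\bp,\bq$.

\begin{lemma}
\label{lem:lip}
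Every model satisfies $\|A^{\bp}-A^{\bq}\|\le\omega_T(\bp,\bq)$. Hence $\bp\mapsto\min\{e_{\bp}(\mu,s),\tau\}$ is $T$-regular for all $\mu$, $s$ and $\tau$.
\end{lemma}
\begin{proof}
Fix the input. The first bound in $\omega_T$ follows by coupling the two executions call by call. For the second, let $h=\max_w\|\sqrt{p_w}-\sqrt{q_w}\|_2$, so that $\sum_z\sqrt{p_w(z)q_w(z)}\ge1-h^2/2\ge0$ for each $w$. Summing out the calls from last to first shows that the corresponding overlap $F$ of the two transcript distributions is at least $(1-h^2/2)^T$. Their total variation distance is at most $\sqrt{1-F^2}\le\sqrt T h$, and passing to the output cannot increase it. Finally, a minimum of $T$-regular functions is $T$-regular.
\end{proof}

\begin{lemma}
\label{lem:haar}
If $U$ is Haar random and $G=G(\bp^U)$ is $T$-regular, then $\ln\E e^{\lambda(G-\E G)}\le\lambda^2T/d$ for all real $\lambda$.
\end{lemma}
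\begin{proof}
Since $\|\sqrt{p^U_w}-\sqrt{p^V_w}\|_2\le\|(U-V)\ket w\|_2$, the function is $\sqrt T$-Lipschitz in Hilbert--Schmidt norm. It ignores global phase, so we may take $U\in SU(d)$. This group has Ricci curvature $d/2$ in the Hilbert--Schmidt metric. By the Bakry--\'Emery criterion and Herbst's argument, an $L$-Lipschitz function on it has $\ln\E e^{\lambda(G-\E G)}\le\lambda^2L^2/d$ \cite[Sections~2.3 and~4.4]{AGZ}.
\end{proof}

The next three lemmas gain a factor of eight for narrow classes. Write $\Ent(F)=\E[F\ln F]-\E F\ln\E F$.

\begin{lemma}
\label{lem:oned}
Let $\xi$ be exponential with mean $1$, and let $h$ be bounded and $b$-Lipschitz on $(0,\infty)$. Then
\begin{equation}
\Ent(e^{h(\xi)})\le\frac{1+4b}{2}\,\E\big[\xi\, h'(\xi)^2e^{h(\xi)}\big].
\end{equation}
\end{lemma}
\begin{proof}
Put $g=e^{h/2}$, $a=\E g$ and $Q=\E[\xi g'^2]=\frac14\E[\xi h'^2e^h]$. Let $\xi'$ be an independent copy of $\xi$. Cauchy--Schwarz gives
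\begin{equation}
\E(g-a)^2=\E\big[(g(\xi)-g(\xi'))^2\mathbf 1_{\xi'<\xi}\big]
\le\int_0^\infty g'(t)^2\,\E\big[(\xi-\xi')\mathbf 1_{\xi'<t<\xi}\big]\,dt=Q,
\end{equation}
because the inner expectation equals $te^{-t}$. Let $J=\E[\xi(g-a)^2]$. Integration by parts gives
\begin{equation}
J=\E(g-a)^2+2\E[\xi(g-a)g']\le Q+2\sqrt{JQ},
\end{equation}
so $J\le(1+\sqrt2)^2Q\le6Q$.

The function $\Phi(u)=u^2\ln u^2-u^2+1$ has $\Phi(1)=\Phi'(1)=0$ and $\Phi''(u)=4+4\ln u$. Hence $\Phi(u)\le2(u-1)^2(1+\max\{\ln u,0\})$. By Jensen's inequality, $\ln(g(t)/a)\le\frac12(h(t)-\E h)\le\frac b2(t+1)$. The variational formula for entropy now gives
\begin{equation}
\Ent(g^2)\le a^2\,\E\Phi(g/a)\le2\,\E\Big[(g-a)^2\Big(1+\frac b2(1+\xi)\Big)\Big]\le2Q\Big(1+\frac{7b}{2}\Big).
\end{equation}
\end{proof}

\begin{lemma}
\label{lem:sharp}
Let $d\ge4$, and let $p_w$, $w\in W$, be the outcome distributions of independent Haar random states. For every $T$-regular $G$ and every $\lambda>0$,
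\begin{equation}
\ln\E e^{\lambda(G-\E G)}\le\frac{\lambda^2T}{8(d-1)}\Big(1+\frac{6\lambda T}{d-2}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Write $p_w(z)=\xi_{w,z}/S_w$, where the $\xi_{w,z}$ are independent exponentials of mean $1$ and $S_w=\sum_z\xi_{w,z}$. The sums $S_w$ are independent of $\bp$, with $\E S_w^{-1}=1/(d-1)$ and $\E S_w^{-2}=1/((d-1)(d-2))$.

As a function of the $\xi_{w,z}$, $G$ is bounded and locally Lipschitz, and so differentiable almost everywhere. At a point of differentiability put
\begin{equation}
g_w(z)=S_w\frac{\partial G}{\partial\xi_{w,z}},\qquad\sigma_w^2=\sum_zp_w(z)g_w(z)^2 .
\end{equation}
Rescaling the variables with a given $w$ leaves $G$ unchanged. Therefore $g_w$ depends only on $\bp$, and $\sum_zp_w(z)g_w(z)=0$.

Multiply each $\xi_{w,z}$ by $1+tg_w(z)$, for small $t>0$. This fixes each $S_w$, changes $G$ by $t\sum_w\sigma_w^2+o(t)$, and moves $\sqrt{p_w}$ by $t\sigma_w/2+o(t)$. Regularity gives $\sum_w\sigma_w^2\le\frac12\sqrt T\max_w\sigma_w$, and so
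\begin{equation}
\label{eq:grad}
\sum_w\sigma_w^2\le T/4 .
\end{equation}
Next, apply Cauchy--Schwarz to $p_w(z)g_w(z)=-\sum_{z'\ne z}p_w(z')g_w(z')$. After rearranging, this gives $p_w(z)g_w(z)^2\le(1-p_w(z))\sigma_w^2$. At most one $z$ has $p_w(z)>1/2$, and using this bound for that $z$ yields
\begin{equation}
\label{eq:grad2}
\sum_z\frac{p_w(z)g_w(z)^2}{1-p_w(z)}\le3\sigma_w^2 .
\end{equation}

Now vary $\xi_{w,z}$ alone. The quantity $S_w-\xi_{w,z}=S_w(1-p_w(z))$ stays fixed, and a change of size $t$ moves $p_w$ by at most $t/(S_w-\xi_{w,z})$ in total variation. So Lemma~\ref{lem:oned} applies to $\lambda G$ in this variable, with $b=\lambda T/(S_w(1-p_w(z)))$. The entropy of a function of independent variables is at most the expected sum of its entropies in the separate variables \cite[Chapter~4]{BLM}. Hence
\begin{align}
\Ent(e^{\lambda G})
&\le\frac{\lambda^2}{2}\,\E\Big[e^{\lambda G}\sum_{w,z}\Big(1+\frac{4\lambda T}{S_w(1-p_w(z))}\Big)\frac{p_w(z)g_w(z)^2}{S_w}\Big]\nonumber\\
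&\le\frac{\lambda^2T}{8(d-1)}\Big(1+\frac{12\lambda T}{d-2}\Big)\E e^{\lambda G}.
\end{align}
In the second line we integrated out the $S_w$ and used (\ref{eq:grad}) and (\ref{eq:grad2}). The function $\lambda^{-1}\ln\E e^{\lambda(G-\E G)}$ tends to $0$ as $\lambda\to0$ and has derivative $\Ent(e^{\lambda G})/(\lambda^2\E e^{\lambda G})$. Integrating proves the lemma.
\end{proof}

The columns of a Haar random unitary are not independent. The standard Gram--Schmidt coupling shows that a small number of them nearly are.

\begin{lemma}
\label{lem:couple}
A Haar random $U$ can be coupled to the family $\bp$ of Lemma~\ref{lem:sharp} so that $\E\,\omega_T(\bp^U,\bp)\le\sqrt{6T|W|/d}$.
\end{lemma}
\begin{proof}
Let $k=|W|$. Orthonormalise independent Haar random vectors $v_1,\dots,v_k$ to obtain $u_1,\dots,u_k$, which are distributed as $k$ columns of $U$. Let $B_j$ be the squared length of the projection of $v_j$ onto the span of its predecessors. Then $\|u_j-v_j\|_2^2=2-2\sqrt{1-B_j}\le2B_j$. We have $B_1=0$, and $B_j$ has law $\mathrm{Beta}(j-1,d-j+1)$ for $j>1$. Thus $\E B_j^k=\prod_{i=0}^{k-1}\frac{j-1+i}{d+i}\le(2k/d)^k$, and $\E\max_jB_j\le k^{1/k}\,2k/d\le3k/d$. It follows that $\E\max_j\|u_j-v_j\|_2\le\sqrt{6k/d}$.
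\end{proof}

The last preliminary passes from one target and one budget to all of them. There may be as many budgets as models, so we use monotonicity to avoid a union bound over budgets.

\begin{lemma}
\label{lem:net}
Let $\bp,\bq$ be independent and identically distributed. Suppose that, for some $\lambda>0$, every $T$-regular $G$ has $\ln\E e^{\lambda(G-\E G)}\le\Lambda$. Let $\mathcal T\subseteq\mathcal K$ be covered by $N$ balls of radius $\eta$ centred in $\mathcal K$, and put $e^\tau=\min\{e,\tau\}$ for $\tau>0$. Then for every class, every cost and every $t>0$,
\begin{equation}
\Pr\Big[\sup_{\mu\in\mathcal T,\,s}|e^\tau_{\bp}(\mu,s)-e^\tau_{\bq}(\mu,s)|>3\eta+t\Big]\le2N\Big(1+\frac\tau\eta\Big)e^{2\Lambda-\lambda t}.
\end{equation}
\end{lemma}
\begin{proof}
Fix a centre $\mu$, and group the budgets by the value of $\lfloor\E e^\tau_{\bp}(\mu,s)/\eta\rfloor$. There are at most $1+\tau/\eta$ groups. Let $s^-$ and $s^+$ be the least and greatest budgets in a group. The least error is non-increasing in the budget, so every $s$ in the group satisfies
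\begin{equation}
e^\tau_{\bp}(\mu,s)-e^\tau_{\bq}(\mu,s)\le e^\tau_{\bp}(\mu,s^-)-e^\tau_{\bq}(\mu,s^+).
\end{equation}
The right side has mean at most $\eta$. By Lemma~\ref{lem:lip} it is the sum of a $T$-regular function of $\bp$ and one of $\bq$. So it exceeds $\eta+t$ with probability at most $e^{2\Lambda-\lambda t}$. Take a union bound over centres, groups and the two orders of $\bp,\bq$. Moving from a centre to another target in its ball changes the difference by at most $2\eta$.
\end{proof}

\subsection{Main result: the independence theorem for individual targets}

Let $\theta_T=1-(1-1/T)^T$. Then $\theta_1=1$, and $\theta_T>1-1/e$ for all $T$. It is also convenient to name the quantity
\begin{equation}
H=\frac{d\delta^2}{T}=\frac D2\ln\rho .
\end{equation}

\begin{thm}
\label{thm:main}
For every $\gamma\in(0,1)$ there is a $\rho_0$, depending only on $\gamma$, such that the following hold whenever $\rho\ge\rho_0$. Let $U$ and $V$ be independent Haar random unitaries.
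\begin{enumerate}[(i)]
\item For every narrow class and every cost, $\Delta_c(U,V)\le(1+\gamma)\delta$ with probability at least $1-\gamma$.
\item For every class and every cost, $\Delta_c(U,V)\le3\delta$ with probability at least $1-\gamma$.
\item There are a class with $|W|=1$ and a cost with values in $\{0,1\}$ such that, with probability at least $1-\gamma$, the Hausdorff distance between $R_U(0)$ and $R_V(0)$ is at least $(1-\gamma)\theta_T\delta$. If $T=1$, the class may be taken to be all permutation models with a state as the resource, for any $n_0\ge n_y$ and $n_+\ge0$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (iii) is proved in Section~\ref{sec:lower}. All asymptotics are as $\rho\to\infty$, uniformly in the other parameters; note that $d\ge\rho$ and $H\ge\frac12\ln\rho$. We apply Lemma~\ref{lem:net} with $\mathcal T=\mathcal K$, $\eta=\rho^{-1/2}=o(\delta)$ and $\tau=4\delta$. Since $N\le(3/\eta)^D$ and $\tau/\eta=O(\sqrt{\ln\rho})$,
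\begin{equation}
\label{eq:count}
2N(1+\tau/\eta)\le e^{(1+o(1))H}.
\end{equation}
Suppose that $3\eta+t<\tau$ and that the event in Lemma~\ref{lem:net} does not occur. Any $\mu\in R_{\bp}(s)$ has $e_{\bp}(\mu,s)=0$, and therefore $e_{\bq}(\mu,s)\le3\eta+t$. The same holds with $\bp$ and $\bq$ exchanged, so $\Delta_c(\bp,\bq)\le3\eta+t$.

For (i), first take $\bp,\bq$ as in Lemma~\ref{lem:sharp}. Choose $t=(1+\gamma/2)\delta$ and $\lambda=2dt/T$. Then $\lambda T/d=o(1)$, and
\begin{equation}
2\Lambda-\lambda t=-(1-o(1))\,dt^2/T=-(1-o(1))(1+\gamma/2)^2H .
\end{equation}
By (\ref{eq:count}), $\Delta_c(\bp,\bq)\le(1+\gamma/2+o(1))\delta$ with probability $1-o(1)$. Now couple $U$ to $\bp$, and independently $V$ to $\bq$, by Lemma~\ref{lem:couple}. Lemma~\ref{lem:lip} gives
\begin{equation}
\Delta_c(U,V)\le\Delta_c(\bp,\bq)+\omega_T(\bp^U,\bp)+\omega_T(\bp^V,\bq).
\end{equation}
As $|W|\le D$, each of the last two terms has mean at most $\sqrt{6/\rho}=o(\delta)$. Markov's inequality completes (i).

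For (ii), take $\bp=\bp^U$ and $\bq=\bp^V$, and use Lemma~\ref{lem:haar} with $\lambda=dt/(4T)$. This gives
\begin{equation}
\label{eq:exponent}
2\Lambda-\lambda t=-dt^2/(8T).
\end{equation}
For $t=2.9\,\delta$ this is less than $-1.05H$, which suffices by (\ref{eq:count}).
\end{proof}

In the setting of Herbert's theorem the upper and lower bounds agree, and they locate the threshold for independence.

\begin{corollary}
\label{cor:threshold}
Consider permutation models with $n_x=0$, $n_0\ge n_y$ and $n_q\to\infty$. The gap tends to zero in probability for every sequence of costs if and only if $n_q-n_y\to\infty$. In that case the supremum over costs of the median gap is
\begin{equation}
(1+o(1))\sqrt{\frac{2^{n_y}-1}{2^{n_q+1}}\,\ln\frac{2^{n_q}}{2^{n_y}-1}} .
\end{equation}
\end{corollary}
\begin{proof}
If $n_q-n_y\to\infty$, apply parts (i) and (iii). Otherwise there is a constant $k$ with $n_q-n_y\le k$ along a subsequence, and we may assume $2^k\ge\rho_0(1/2)$. Apply part (iii) with $n_q-k$ output bits, and pad the outputs of the zero-cost models with zeros. For this smaller problem $2^k\le\rho\le2^{k+1}$. The gap is therefore at least a positive constant with probability at least $1/2$.
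\end{proof}

The next corollary puts no restriction on the lengths of the input and output.

\begin{corollary}
\label{cor:matching}
Fix a class, a cost and $\epsilon\in(0,1]$, and let $U,V$ be independent and Haar random. Say that $\mu$ separates $U$ and $V$ if $|e_U(\mu,s)-e_V(\mu,s)|>\epsilon$ for some budget $s$.
\begin{enumerate}[(i)]
\item A fixed target separates $U$ and $V$ with probability at most $(14/\epsilon)\,e^{-d\epsilon^2/(32T)}$.
\item Let $\mu$ be a random target, with $(U,\mu)$ independent of $V$. If $\mu$ separates $U$ and $V$ with probability at least $1/2$, then the mutual information in nats satisfies
\begin{equation}
I(U;\mu)\ge\frac{d\epsilon^2}{64T}-\frac12\ln\frac{56}{\epsilon}.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), use Lemma~\ref{lem:net} and (\ref{eq:exponent}) with $N=\tau=1$, $\eta=\epsilon/6$ and $t=\epsilon/2$. For (ii), let $\alpha$ be the probability of separation when $U$, $\mu$ and $V$ are drawn independently from their marginals. The bound in (i) applies to $\alpha$. Data processing for relative entropy gives $I(U;\mu)\ge\frac12\ln(1/\alpha)-\ln2$.
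\end{proof}

\subsection{Reading ``untrained'' as a random circuit of polynomial depth}

A Haar random unitary takes exponentially many gates to implement. When the models and targets have short descriptions, a comparison holds for much smaller circuits, and it can be made with ordinary coins. The proof combines the counting of Refs.~\cite{BMW,Low,BHH} with a hybrid argument. For a fixed model and target only one test of the output is needed, so the output may have any length.

A brickwork circuit consists of alternating layers of independent Haar random gates on neighbouring qubits. We use the following result of Chen \textit{et al.}\ \cite[Corollary~1.7]{Chen}: for $k$ up to a constant times $2^{2m/5}$, brickwork circuits of depth $O((mk+\log(1/\varepsilon))(\log k)^7)$ form unitary $k$-designs with multiplicative error $\varepsilon$. In particular, for every $w$, the state $\E(U\ket w\bra wU^\dagger)^{\otimes k}$ is within $\varepsilon$ of its Haar value in trace norm.

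Let $A^{\mathrm{coin}}$ be the effect of $A$ when every call returns fresh uniform bits.

\begin{thm}
\label{thm:depth}
There is an absolute constant $C_0$ with the following property. Let $m$ be even and sufficiently large, $\mathcal A$ a class, and $\mathcal T$ a finite set of targets. Let $k$ be an even integer with
\begin{equation}
16T+8+\frac{8\log_2(|\mathcal A||\mathcal T|)}{m}\le k\le d^{1/8}.
\end{equation}
If $U$ is a brickwork circuit of depth at least $C_0mk(\log k)^7$, then with probability at least $1-2/d$,
\begin{equation}
\|A^{\mathrm{coin}}-\mu\|\le\|A^U-\mu\|+Td^{-1/4}\qquad\text{for all }A\in\mathcal A,\ \mu\in\mathcal T .
\end{equation}
\end{thm}
\begin{proof}
Fix $w$ and $\phi:\{0,1\}^m\to[0,1]$, and put $Z=\sum_z(p^U_w(z)-1/d)\phi(z)$. This function is $1$-regular and has Haar mean zero. Lemma~\ref{lem:haar} gives
\begin{equation}
\E_{\mathrm{Haar}}Z^k\le k!\,d^{-k/2}\,\E_{\mathrm{Haar}}\cosh(\sqrt d\,Z)\le e\,k!\,d^{-k/2}.
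\end{equation}
Also, $Z$ is the expectation in $U\ket w$ of an observable of norm at most $1$. Taking $\varepsilon=d^{-k}$, the brickwork circuit has $\E Z^k\le e\,k!\,d^{-k/2}+d^{-k}\le2(k/\sqrt d)^k$. Hence $\Pr[|Z|>d^{-1/4}]\le2d^{-k/8}$.

For each pair $(A,\mu)$, choose an input $x$ and a set $\mathcal S$ of outputs with $A^{\mathrm{coin}}_x(\mathcal S)-\mu_x(\mathcal S)=\|A^{\mathrm{coin}}-\mu\|$. Consider a possible partial transcript $(w_1,z_1,\dots,z_{t-1},w_t)$ on this input. Let $\phi(z)$ be the probability that the output lies in $\mathcal S$, given this transcript, if call $t$ returns $z$ and all later calls return uniform bits. This function does not depend on $U$. There are at most $d^{2T}$ partial transcripts. So all the resulting variables $Z$, with $w=w_t$, are at most $d^{-1/4}$ in magnitude, except with probability at most $2|\mathcal A||\mathcal T|d^{2T-k/8}\le2/d$.

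Now answer the first $t$ calls using $U$ and the others using coins. Passing from $t-1$ to $t$ changes the probability of $\mathcal S$ by an average of these variables. Thus $|A^U_x(\mathcal S)-A^{\mathrm{coin}}_x(\mathcal S)|\le Td^{-1/4}$, and the claim follows.
\end{proof}

Models with $s$ gates on $\mathrm{poly}(s)$ wires have $\log|\mathcal A|=O(s\log s)$. For a fixed target and $s,T$ polynomial in $m$, depth $\tilde O(s+mT)$ therefore leaves all such models with at most an exponentially small advantage over coins.

\section{The error term cannot be improved}
\label{sec:optimal}

Theorem~\ref{thm:main} allows a small error, whereas Herbert's theorem is an exact equality. We first show that the exact statement cannot be extended to more states, and identify the pairs that it compares. We then prove that the error is necessary.

\subsection{Exact independence compares only rearrangements}
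\label{sec:exact}

Take $n_x=0$, let $p$ be the outcome distribution of the resource state, and set $L=2^{n_+}$. Define
\begin{equation}
\mathcal L(p)=\{a\in\{-L,\dots,L\}^d: a\cdot p=0\}.
\end{equation}
The hypothesis of Ref.~\cite{Herbert}, that the state is ``distinct and $2^{n_+}$-distinct'', is equivalent to $\mathcal L(p)=\{0\}$.

\begin{thm}
\label{thm:exact}
Consider permutation models with $n_x=0$, $n_q\ge2$, $n_y\le n_0$ and $n_y<n_q+n_+$. The following are equivalent.
\begin{enumerate}[(a)]
\item For every cost, every state with the same set of effects as $p$ has the same overall cost.
\item $\mathcal L(p)=\{0\}$.
\end{enumerate}
When they hold, a distribution $q$ has the same set of effects as $p$ if and only if it is a rearrangement of $p$.
\end{thm}
\begin{proof}
That (b) implies (a) is Ref.~\cite[Theorem~22]{Herbert}. Rearrangements always have the same set of effects, since the rearrangement can be absorbed into the permutation.

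Assume (a), and let $q$ have the same $M$ effects as $p$. Each of $p$ and $q$ partitions the permutations into $M$ blocks according to their effect. Give cost $0$ to one block of $p$ and cost $1$ to all other permutations. The overall costs are $1-1/M$ and $1-j/M$, where $j$ is the number of blocks of $q$ that meet the chosen block. So $j=1$ for every choice, and the partitions coincide.

The partition determines $\mathcal L(p)$. Indeed, write $a=a^+-a^-$ in positive and negative parts. Consider two models that, on outcome $z$, output $0^{n_y}$ for exactly $a^\pm_z$ values of the random bits and $1^{n_y}$ otherwise. They have the same effect if and only if $a\cdot p=0$. Hence $\mathcal L(q)=\mathcal L(p)$, and in particular $\mathcal L(p)$ is closed under permuting coordinates.

Suppose that $0\ne a\in\mathcal L(p)$. As $p$ sums to $1$, the vector $a$ is not constant. Given $z\ne z'$, permute it so that $a_z\ne a_{z'}$. Exchanging these two entries and subtracting gives $(a_z-a_{z'})(p(z)-p(z'))=0$. So $p$ is uniform, and its effects are the distributions $(k_y/(dL))_y$ with integer $k_y$.

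Now take $q=(2,0,1,\dots,1)/d$. In units of $1/(dL)$, it supplies $L$ atoms of weight $2$ and $(d-2)L$ atoms of weight $1$. Any non-negative integers $k_y$ with sum $dL$ satisfy $\sum_y\lfloor k_y/2\rfloor\ge(dL-2^{n_y})/2\ge dL/4\ge L$. So we can place the heavy atoms first and fill up with the light ones. Thus $q$ has the same effects as $p$. But $\mathcal L(q)$ contains a standard basis vector and $\mathcal L(p)$ does not. This contradiction proves (b).

Finally, assume (b) and let $q$ have the same effects as $p$. Considering the probability of one output shows that $a\cdot p$ and $a\cdot q$ take the same set of values over $a\in\{0,\dots,L\}^d$. By (b) there are $(L+1)^d$ values, so each is taken once on each side, and all entries of $p$ and $q$ are positive. Hence, for all $t>0$,
\begin{equation}
\prod_z\big(1+t^{p(z)}+\dots+t^{Lp(z)}\big)=\prod_z\big(1+t^{q(z)}+\dots+t^{Lq(z)}\big).
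\end{equation}
Comparing the least positive exponents gives $\min p=\min q$. Cancel the corresponding factors and repeat.
\end{proof}

Two independent Haar random states are almost surely not rearrangements of each other, so the exact theorem does not compare them.

\subsection{A cost that attains the gap}
\label{sec:lower}

The idea is to make many models free, with effects so far apart that none can substitute for another. One of them will then respond unusually strongly to the difference between $U$ and $V$. We use two classical results.

The first is the Rogers--Shephard inequality \cite{RS}: a convex body of dimension $D$ satisfies $\operatorname{vol}(\mathcal K-\mathcal K)\le\binom{2D}{D}\operatorname{vol}\mathcal K\le4^D\operatorname{vol}\mathcal K$. A vector with sum zero and $\ell_1$ norm at most $2$ is a difference of two distributions, so the unit ball of our norm is $\mathcal K-\mathcal K$. Therefore
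\begin{equation}
\label{eq:volume}
\operatorname{vol}(\text{ball of radius }\eta)\le(4\eta)^D\operatorname{vol}\mathcal K .
\end{equation}

The second is Kolmogorov's converse exponential inequality \cite[Lemma~8.1]{LT}. For each $\beta>0$ there are $K_\beta,\varepsilon_\beta>0$ with the following property. If $X_i$ are independent and centred, with $|X_i|\le\ell$ and total variance $v$, then
\begin{equation}
\label{eq:kolmogorov}
\Pr\Big[\sum_iX_i>t\Big]\ge e^{-(1+\beta)t^2/(2v)}\qquad\text{whenever }t\ge K_\beta\sqrt v\text{ and }t\ell\le\varepsilon_\beta v .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Fix $\beta\in(0,1)$ with $(1-\beta)^2>1-\gamma$. Asymptotics are again as $\rho\to\infty$.

\textit{Step 1: one sample from $T$ calls.} Fix a set $B$ of $b=\lfloor d/T\rfloor$ outcomes. Since $d/T\ge\rho$, we have $b\to\infty$ and $b\sim d/T$. Make $T$ calls on $0^m$. Let $z^*$ be the first answer in $B$, or the last answer if none is in $B$. For $T=1$ this is simply the measurement outcome. Let $q$ and $q'$ be the laws of $z^*$ under $U$ and $V$, and put $a=q-q'$.

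Write $p=p^U_{0^m}$ as $p(z)=\xi_z/\sum_{z'}\xi_{z'}$ with independent exponentials $\xi_z$ of mean $1$, and define $\xi'_z$ likewise for $V$. Then
\begin{equation}
q(z)=\big(1-(1-p(B))^T\big)\frac{\xi_z}{\sum_{z'\in B}\xi_{z'}}\quad(z\in B),\qquad q(z)\le p(z)\quad(z\notin B).
\end{equation}
By the law of large numbers, $Tp(B)\to1$ in probability. The map $u\mapsto(1-u)^T$ is $T$-Lipschitz on $[0,1]$. So $q(z)=(\theta_T+o(1))\xi_z/b$ on $B$, where the $o(1)$ does not depend on $z$ and tends to zero in probability. The same holds for $q'$.

Since $\E(\xi_z-\xi'_z)^2=2$, we can choose a constant $r$ with $\E[(\xi_z-\xi_z')^2\mathbf 1_{\xi_z,\xi'_z\le r}]>2(1-\beta)$. Let $B_0=\{z\in B:\xi_z,\xi'_z\le r\}$. Using $\E\xi_z^2=2$ and the law of large numbers again, with probability $1-o(1)$ we have
\begin{equation}
\label{eq:typical}
\|q\|_2^2,\ \|q'\|_2^2\le\frac{5T}{d},\qquad
\max_{z\in B_0}|a_z|\le\frac{2r}{b},\qquad
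\sum_{z\in B_0}a_z^2\ge2(1-\beta)\theta_T^2\frac Td .
\end{equation}
For the first bound, $B$ contributes at most $(2+o(1))/b$ and its complement at most $(2+o(1))/d$. Condition on any $U,V,B_0$ satisfying (\ref{eq:typical}).

\textit{Step 2: many separated models.} Let $\upsilon$ be the target that is uniform for every input. Choose a maximal $5\delta$-separated set $\mu^1,\dots,\mu^M$ in $(1-\beta)\upsilon+\beta\mathcal K$. By maximality, (\ref{eq:volume}) and the packing bound of Section~\ref{sec:structure},
\begin{equation}
\Big(\frac{\beta}{20\delta}\Big)^D\le M\le\Big(\frac{3}{5\delta}\Big)^D,\qquad\text{so}\qquad\ln M=(1+o(1))H .
\end{equation}
Draw values $f_j(x,z)$ from $\mu^j_x$, independently for all $j,x,z$ and independently of the resources. Let $A_j$ be the model that outputs $f_j(x,z^*)$.

Fix $j$, $x$ and a set $\mathcal S$ of outputs. By Hoeffding's inequality, $\sum_zq(z)\mathbf 1_{f_j(x,z)\in\mathcal S}$ exceeds $\mu^j_x(\mathcal S)+2\delta$ with probability at most $\exp(-8\delta^2/\|q\|_2^2)\le e^{-8H/5}$. The same holds for $q'$. There are at most $4^DM=e^{(1+o(1))H}$ triples $(j,x,\mathcal S)$. So, with probability $1-o(1)$, both $A_j^U$ and $A_j^V$ lie within $2\delta$ of $\mu^j$ for every $j$. In that case
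\begin{equation}
\label{eq:others}
\|A_j^U-A_i^V\|\ge\delta\qquad\text{for all }i\ne j .
\end{equation}

\textit{Step 3: one model moves far.} Take $x=0^{n_x}$, and let $\mathcal S$ be the set of outputs with first bit $0$. The number $\pi_j=\mu^j_x(\mathcal S)$ is within $\beta/2$ of $1/2$, so $\pi_j(1-\pi_j)\ge(1-\beta)/4$. Since $\sum_za_z=0$,
\begin{equation}
\|A_j^U-A_j^V\|\ge Y_j:=\sum_za_z\big(\mathbf 1_{f_j(x,z)\in\mathcal S}-\pi_j\big).
\end{equation}
By (\ref{eq:typical}), the part of this sum over $B_0$ has variance $v$ with $(1-\beta)^2\theta_T^2T/(2d)\le v\le5T/d$, and its terms are bounded by $\ell=2r/b$. Let $t=(1-\beta)^2\theta_T\delta$. Then $t^2/v=\Omega(H)\to\infty$ and $t\ell/v=O(\delta)\to0$, so (\ref{eq:kolmogorov}) applies. As $t^2/(2v)\le(1-\beta)^2H$, the sum over $B_0$ exceeds $t$ with probability at least $e^{-(1-\beta)H}$.

The rest of the sum is independent of this part, is centred, and has variance at most $\|a\|_2^2/4$. By Chebyshev's inequality it is at least $-\|a\|_2$ with probability at least $3/4$. Thus
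\begin{equation}
\Pr[Y_j\ge t-\|a\|_2]\ge\tfrac34e^{-(1-\beta)H},\qquad\text{where }\|a\|_2=O(\sqrt{T/d})=o(\delta).
\end{equation}
The $Y_j$ are independent and $Me^{-(1-\beta)H}\to\infty$. So, with probability $1-o(1)$, some $j$ has $\|A_j^U-A_j^V\|\ge(1-\gamma)\theta_T\delta$. By (\ref{eq:others}), $A_j^U$ is then at least this far from every $A_i^V$.

\textit{Step 4: fixing the cost.} This event has probability $1-o(1)$ jointly over $U$, $V$ and the $f_j$. So there is a fixed choice of the $f_j$ for which it has probability $1-o(1)$ over $U,V$. Give cost $0$ to $A_1,\dots,A_M$ and cost $1$ to any other member of the class. When $T=1$ and $n_0\ge n_y$, each $A_j$ is realised by a permutation model, and we select one such permutation for each $j$.
\end{proof}

The cost just constructed is artificial. A familiar counting argument shows that some condition on the output length is needed for gate count as well.

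\begin{example}
Let $n_x=0$ and $n_y=n_q\le n_0$, and let $c$ count NOT, CNOT and Toffoli gates. The target $p^U_{0^m}$ costs at most $n_q$ gates with the resource $U$. This target is uniformly distributed in $\mathcal K$ and independent of $V$. By (\ref{eq:volume}), it is within $1/8$ of any one effect of $V$ with probability at most $2^{-(d-1)}$. There are at most $(n+1)^{3s}$ circuits with at most $s$ gates. So, except with probability at most $2^{-(d-1)/2}$, reaching accuracy $1/8$ with the resource $V$ takes more than $(d-1)/(6\log_2(n+1))$ gates.
\end{example}

\section{Discussion}
\label{sec:discussion}

Whether the choice of a Haar random resource can matter is governed by the ratio $\rho=d/(TD)$. When it is large, two independent resources have almost the same range at every budget, however cost is measured. Drawing a new circuit, or selecting a problem to suit the circuit already drawn, then gains only $O(\delta)$ in accuracy. When $\rho$ is not large, matched problems can exist. Corollary~\ref{cor:matching} shows that, for polynomially many calls and inverse-polynomial advantage, they must carry exponentially much information about the particular circuit.

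The leading constant is determined for one call to a resource state, with or without an input. For several calls by a narrow class, the upper and lower bounds differ by a factor of at most $e/(e-1)$. The lower bound uses classical access to the input. It therefore does not establish optimality for permutation models with a circuit as the resource and $n_x>0$, in which the input is consumed by $U$. Nor do we know whether the logarithm in $\delta$ is needed for gate count.

These results concern the best model within a budget, and do not measure the difficulty of finding it. They also leave room for structured circuits, and for random circuits that are shallow compared with the classical model reading them. A proposal for an advantage from an untrained circuit could rest on either feature.

\end{document}
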